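\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Pa}{\pi_{\g}}
\newcommand{\dotpr}[2]{\langle #1, #2 \rangle}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}

\begin{document}

\title{A short proof of global exponential convergence \\ for an observer of bounded motions on matrix Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
    We give a short proof that the state and bias observer of Shanbhag and Chang converges globally and exponentially for all positive gains, when the bias is constant and the velocity, the state and the inverse of the state are bounded.
    We add one square to the energy of the error system and obtain a function $W$ with $\dot{W} \leq -\lambda W$.
    The proof uses no stability theorem, no small parameter and no test of positive definiteness, and the rate $\lambda$ is explicit.
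    We examine this rate on planar rotations, and compare the proof with earlier ones.

    \textbf{Keywords:} Continuous time observer, matrix Lie groups, strict Lyapunov function
\end{abstract}


\section{Introduction}\label{sec_intro}
A controller that relies on a biased velocity sensor needs an estimate of the bias together with one of the state.
An observer supplies both, and its convergence proof tells the designer how soon they can be trusted.
It is hence useful to have a proof which is easy to check and which produces a rate.

Observers that evolve on the Lie group itself are studied in \cite{LagemTM2010,KhosrTML2015}, with local exponential convergence.
The topology of the group can prevent a global result \cite{BhatB1998}.
The author in \cite{Chang2021} avoids this obstruction by letting the estimate range over all square matrices, with a gain that must exceed known bounds on the velocity and the bias.
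The authors in \cite{ShanbC2024} modify that observer so that any positive gains will do, as long as the velocity, the state and its inverse are bounded.
Their Theorem 1 is the subject of this paper.

Three routes to this theorem are available.
The argument in \cite{ShanbC2024} applies Barbalat's lemma twice and then a theorem on uniformly asymptotically stable linear systems; the uniformity needs more justification than is given there (see Section \ref{sec_example}).
Alternatively, the error system has a form that is classical in adaptive control, so one can appeal to the theory of persistent excitation \cite{MorgaN1977,Ander1977} or to the strict Lyapunov functions developed for it \cite{LoriaPM2019,RuedaM2021}.
The simplest complete route known to us is to adapt the proof in \cite{Chang2021}.
It adds a cross term to the energy, with a coefficient small enough to make three auxiliary quadratic forms positive definite.

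We give a proof in which nothing has to be small.
We observe that the derivative of the state error, expressed in the body frame, obeys a stable first order equation whose only input is the state error.
The energy dissipates exactly this input.
Hence, the squared norm of that derivative plus a multiple of the energy decays exponentially.

The observer, the convergence theorem and the energy identity are from \cite{ShanbC2024}.
The principle of making a Lyapunov function strict by adding that of an auxiliary observer is set out by Praly \cite{Praly2019}, and a construction of a similar kind is used for attitude estimation in \cite{MartiS2017}.
Our auxiliary variable is that of a reduced order observer in the sense of Luenberger \cite{Luenb1971}.
What we contribute is the choice of this variable for the present system, and the resulting proof and rate.


\section{Preliminaries}\label{sec_prelim}
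We keep the setting of \cite{ShanbC2024}.
The space $\R^{n \times n}$ carries the inner product $\dotpr{X}{Y} = \operatorname{trace}(X^T Y)$, whose norm satisfies $\| XY \| \leq \| X \| \| Y \|$.
We write $\sigma_{\min}$ and $\sigma_{\max}$ for the extreme singular values.
Fix a matrix Lie group $G \subset \R^{n \times n}$ with Lie algebra $\g$, and let $\Pa$ be the orthogonal projection onto $\g$.

The state $g(t) \in G$ and the velocity $\xi(t) \in \g$ are related by
\begin{align}\label{sys_main}
    \dot{g} = g \xi, \qquad t \geq 0.
\end{align}
The measured signals are $A = Fg$ and $\xi_m = \xi + b$, where $F \in \R^{n \times n}$ is constant and invertible, and the bias $b \in \g$ is constant.
It is enough that $\xi$ be measurable.
In that case solutions are locally absolutely continuous, and relations between derivatives hold almost everywhere.

The constants in the following assumptions need not be known to the designer.
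\begin{assum}\label{assum:vel}
    For some $M > 0$, we have $\sup_{t \geq 0} \| \xi(t) \| < M$.
\end{assum}
\begin{assum}\label{assum:traj}
    For some $L_g, R_g > 0$, the singular values of $g(t)$ lie in $[L_g, R_g]$ for all $t \geq 0$.
\end{assum}
Put $\ell = \sigma_{\min}(F) L_g$ and $r = \sigma_{\max}(F) R_g$.
The singular values of $A$ then lie in $[\ell, r]$, so for all $X \in \R^{n \times n}$,
\begin{align}\label{eq_bounds}
    \| \Pa(A^T X) \| \leq r \| X \|, \qquad \| A^{-1} X \| \leq \| X \| / \ell.
\end{align}
Also, equation \eqref{sys_main} gives $\dot{A} = A \xi$, and hence $\frac{d}{dt} A^{-1} = -\xi A^{-1}$.


\section{Proposed Proof}\label{sec_proof}
The observer of \cite{ShanbC2024} has state $(\bar{A}, \bar{b}) \in \R^{n \times n} \times \g$ and constant gains $k_1, k_2$:
\begin{align}\label{sys_est}
    \begin{aligned}
        \dot{\bar{A}} &= A \xi_m + k_1 (A - \bar{A}) - A \bar{b},\\
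        \dot{\bar{b}} &= - k_2 \Pa(A^T (A - \bar{A})).
    \end{aligned}
\end{align}
These equations are affine in $(\bar{A}, \bar{b})$ with bounded coefficients, so their solutions exist for all $t \geq 0$.

\begin{thm}\label{theo_main}
    Let Assumptions \ref{assum:vel} and \ref{assum:traj} hold, and let $k_1, k_2 > 0$.
    For every $(\bar{A}(0), \bar{b}(0)) \in \R^{n \times n} \times \g$, the errors $E_A = A - \bar{A}$ and $E_b = b - \bar{b}$ tend to $0$ exponentially.
    More precisely, the energy $V = \frac{k_2}{2} \| E_A \|^2 + \frac12 \| E_b \|^2$ satisfies, for all $t \geq s \geq 0$,
    \begin{align}\label{eq_rate}
        V(t) \leq 5 e^{-\lambda (t - s)} V(s), \qquad
        \lambda = \frac{k_1 k_2}{2 k_2 + (k_1/\ell)^2 + (k_2 r / k_1 + M / \ell)^2}.
    \end{align}
\end{thm}

\begin{proof}
    By equations \eqref{sys_main} and \eqref{sys_est}, the errors obey
    \begin{align}\label{sys_err}
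        \dot{E}_A = - k_1 E_A - A E_b, \qquad \dot{E}_b = k_2 \Pa(A^T E_A).
    \end{align}
    Since $E_b \in \g$, we have $\dotpr{E_b}{\Pa(A^T E_A)} = \dotpr{A E_b}{E_A}$, and so
    \begin{align}\label{eq_V}
        \dot{V} = - k_1 k_2 \| E_A \|^2.
    \end{align}

    Define $Z = E_b + k_1 A^{-1} E_A$, so that $A^{-1} \dot{E}_A = -Z$.
    Differentiating $Z$ gives
    \begin{align}\label{eq_Z}
        \dot{Z} + k_1 Z = k_2 \Pa(A^T E_A) - k_1 \xi A^{-1} E_A.
    \end{align}
    By \eqref{eq_bounds} and Assumption \ref{assum:vel}, the right side has norm at most $k_1 c \| E_A \|$, where $c = k_2 r / k_1 + M / \ell$.
    Hence,
    \begin{align}\label{eq_Zsq}
        \frac{d}{dt} \| Z \|^2 \leq - 2 k_1 \| Z \|^2 + 2 k_1 c \| Z \| \| E_A \| \leq - k_1 \| Z \|^2 + k_1 c^2 \| E_A \|^2.
    \end{align}
    Moreover, $E_b = Z - k_1 A^{-1} E_A$ gives $V \leq \| Z \|^2 + h \| E_A \|^2$, where $h = k_2 + (k_1/\ell)^2$.

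    Let $W = \| Z \|^2 + \mu V$ with $\mu = (c^2 + h)/k_2$.
    Adding $\mu$ times \eqref{eq_V} to \eqref{eq_Zsq}, we obtain
    \begin{align*}
        \dot{W} \leq - k_1 \left( \| Z \|^2 + h \| E_A \|^2 \right) \leq - \frac{k_1}{1 + \mu} W = - \lambda W,
    \end{align*}
    because the bracket is at least $\| Z \|^2$ and at least $V$.
    Thus $\mu V(t) \leq W(t) \leq e^{-\lambda (t - s)} W(s)$, which proves exponential convergence.
    Finally, $\mu \geq 1$ and $\mu k_2 \geq h$ give $\| Z \|^2 \leq 2 \| E_b \|^2 + 2 h \| E_A \|^2 \leq 4 \mu V$.
    So $W(s) \leq 5 \mu V(s)$, and \eqref{eq_rate} follows.
\end{proof}


\section{Example and Comparison}\label{sec_example}
To see how much the short argument loses, we consider a body spinning in the plane, for which the errors can be computed by hand.
Take
\begin{align*}
    G = \mathrm{SO}(2), \qquad F = I, \qquad \xi = \omega J, \qquad J = \begin{bmatrix} 0 & -1 \\ 1 & 0 \end{bmatrix},
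\end{align*}
with constant $\omega > 0$.
The assumptions hold with $\ell = r = 1$ and $M = \sqrt{2}\, \omega + 1$.
For errors of the form $E_A = g (p I + q J)$ and $E_b = y J$, we have $V = k_2 (p^2 + q^2) + y^2$, and system \eqref{sys_err} becomes
\begin{align*}
    \dot{p} = - k_1 p + \omega q, \qquad \dot{q} = - \omega p - k_1 q - y, \qquad \dot{y} = k_2 q.
\end{align*}
Its characteristic polynomial is $z \left( (z + k_1)^2 + k_2 \right) + \omega^2 z + k_1 k_2$.
This is positive at $z = 0$ and negative at $z = - k_1 k_2 / \omega^2$, so it has a root $z_0$ between them.
Along a corresponding eigenvector, $V(t) = e^{2 z_0 t} V(0)$, which decays at a rate less than $2 k_1 k_2 / \omega^2$.
Theorem \ref{theo_main} guarantees the rate $\lambda \sim k_1 k_2 / (2 \omega^2)$ as $\omega \to \infty$ with the gains fixed.
In this limit the theorem loses a factor of at most $4$, and in particular the order $M^{-2}$ in \eqref{eq_rate} cannot be improved in general.

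We now compare the proof with those in the literature.
The argument in \cite{ShanbC2024} passes from \eqref{eq_V} to bounds on $\ddot{V}$ and $\ddot{E}_A$, and shows by Barbalat's lemma that each solution tends to $0$.
It then infers uniform asymptotic stability from the fact that $V$ has no explicit dependence on time, and concludes by \cite[Theorem 4.11]{Khali2002}.
That fact alone does not give uniformity: for $\dot{x} = -x/(1+t)$ the function $x^2$ is non-increasing, and the solutions $x(0)/(1+t)$ tend to $0$, but not exponentially.
In our proof, equation \eqref{eq_Z} replaces these steps, and uniformity in the initial time is part of \eqref{eq_rate}.

The method of \cite{Chang2021}, carried over to system \eqref{sys_err}, uses the function $V + \epsilon \dotpr{E_A}{A E_b}$ and the identity
\begin{align*}
    \frac{d}{dt} \dotpr{E_A}{A E_b} = - \| A E_b \|^2 + \dotpr{E_A}{A (\xi - k_1 I) E_b} + k_2 \| \Pa(A^T E_A) \|^2.
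\end{align*}
Neither that function nor its derivative has an evident sign.
One therefore introduces three quadratic forms in $(\| E_A \|, \| E_b \|)$, which bound the function from both sides and its derivative from above.
One then finds two upper bounds on $\epsilon$ under which the forms are definite, and compares the forms with each other to extract a rate.
Our $W$ is also a strict quadratic Lyapunov function, and its expansion contains the cross term $\dotpr{A^{-1} E_A}{E_b}$, which appears in \cite{Chang2021} for a variant observer.
The saving comes from keeping this term inside the square $\| Z \|^2$.
The lower bound $W \geq \mu V$ then holds by definition, and the bound on $\dot{W}$ is the sum of two relations without mixed terms, so the three forms and both conditions on $\epsilon$ disappear.


\section{Conclusion}\label{sec_conc}
The convergence theorem of \cite{ShanbC2024} is proved under its original assumptions, for all positive gains and all initial estimates.
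The proof needs only the energy identity and one first order equation for the derivative of the state error in the body frame.
It also gives an explicit rate, whose order in the velocity bound is the best possible for fixed gains.
We have not optimized the dependence of the rate on the gains, which could be studied further with a view to tuning the observer.


\end{document}
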